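\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Dm}{D_{\text{max}}}
\newcommand{\Da}{D_{\text{avg}}}

\title{A Short Proof of the Capacity Threshold for\\ Continuous Time Channels with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivan, Mitzenmacher, Thaler, and Yuen \cite{IMTY12} considered a channel in which $M$ bits are sent per unit of time, an adversary delays them, and the receiver counts simultaneously arriving 1s only up to $k$. They showed that the zero-error capacity, with the message duration tending to infinity before $M$ does, passes from infinite to finite when the permitted average delay reaches order $\sqrt{M\min\{k,M\}}$.

We give a simpler proof, for all $k$ at once. Finite capacity comes from an adversary that moves the 1s in batches of a fixed size and never holds more than three batches. Infinite capacity comes from counting the 1s that are delayed by a long time. The same argument shows that for every $M$, every $k$, and every average delay bound $D\ge1$, the best rate is $\Theta(M\min\{k,D\}/D^2)$ bits per unit of time. For completeness we also prove the companion threshold for maximum delay, following the original argument.
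\end{abstract}

\section{Introduction}

We revisit the question of how much adversarial delay it takes to make the capacity of a continuous time channel finite. In the model of Ivan, Mitzenmacher, Thaler, and Yuen \cite{IMTY12}, each unit of time is cut into $M$ slots, a bit is sent in every slot, and the receiver learns how many 1s arrive in each slot, capped at $k$. They located the threshold for zero-error communication under two kinds of delay constraint. For a bound on the maximum delay the argument is direct. The substantial result is the threshold $\sqrt{M\min\{k,M\}}$ for a bound on the average delay, and this is the proof that we simplify.

Both directions become simpler. For infinite capacity, \cite{IMTY12} uses a potential function and optimizes over the ways in which the adversary can combine evicting 1s from a block with colliding them inside it. We keep the code, but dispense with the optimization. Since at most one 1 is sent per slot, at most $d$ of the 1s delayed by less than $d$ can meet in any slot. So these 1s remain visible, and the delay budget limits the number of the others.

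For finite capacity, the adversary of \cite{IMTY12} maintains a bank of 1s and has four cases, according to the weight of the current block and the level of the bank. Its delays are bounded separately for light blocks, heavy blocks, and banked symbols, and further adjustments handle small constants and $k>M$. Our adversary first groups the 1s into equal batches. It carries one batch from each block in which a batch is completed to the next such block, and delivers the other batches almost at once. There is no bank level to regulate, and the delay analysis is the single observation that at most three batches are waiting at any time.

\medskip
\noindent\textbf{Related Work.}
Khanna and Sudan \cite{KS11} introduced the treatment of continuous time as a limit of ever finer slots, for channels with both delay and noise. The interference model and both threshold theorems are from \cite{IMTY12}, which contains the only earlier proof of the average delay threshold that we know. Kova\v{c}evi\'c and Popovski \cite{KP14} later found the exact zero-error capacity of a slotted channel with bounded maximum delay and a receiver that counts all arrivals. This corresponds to the maximum delay problem with $k=\infty$.

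Several of our ingredients are borrowed. The concatenated code is that of \cite{IMTY12}, where concatenation is credited to \cite{KS11}. The idea of saving 1s in order to saturate evenly spaced slots later is also from \cite{IMTY12}. Jammers that release quantized batches at regular times were studied by Giles and Hajek \cite{GH02}. Computing total delay by summing the queue length over time is the identity behind Little's law \cite{Little61}. Our contribution is the rule that carries one batch forward, together with the two counting arguments in Section~\ref{sec:avg}.

\section{Model and Summary of Results}

The model is that of \cite{IMTY12}. Logarithms are to base 2.

\medskip\noindent
\textit{Modeling Time.} A transmission of duration $T$ at granularity $M$ occupies $n=MT$ \emph{slots}. The input is a string $X\in\{0,1\}^n$.

\medskip\noindent
\textit{Modeling Delays.} Knowing $X$, the adversary picks integers $\Delta(1),\dots,\Delta(n)\ge0$, and the bit sent in slot $j$ is delivered in slot $j+\Delta(j)$. Bits delivered after slot $n$ are lost. On the MAX-$k$ channel, every $\Delta(j)$ must be at most $\Dm$. On the AVG-$k$ channel, the constraint is $\sum_j\Delta(j)\le n\Da$.

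\medskip\noindent
\textit{Modeling Interference.} In slot $t\le n$ the receiver sees
\[
Y_t=\min\Big\{k,\ \sum_{j:\ j+\Delta(j)=t}X_j\Big\},
\]
where $k\in\{1,2,\dots,\infty\}$. Both $k$ and the delay bound may depend on $M$, but not on $T$. We write $K=\min\{k,M\}$ throughout.

\medskip\noindent
\textit{Valid Codebooks.} A set of inputs is a \emph{valid codebook} if no output can arise from two of its members. In particular, if the adversary can steer every input into a fixed set $S$ of outputs, then no valid codebook is larger than $S$.

\medskip\noindent
\textit{Rate and Capacity.} Let $s_{M,T}$ be the logarithm of the size of a largest valid codebook. The rate at granularity $M$ is $R(M)=\limsup_{T\to\infty}s_{M,T}/T$, and the \emph{capacity} is $\limsup_{M\to\infty}R(M)$.

\subsection{Summary of Results}

The MAX-$k$ channel has finite capacity exactly when $\Dm=\Omega(M\log(1+K))$, and the AVG-$k$ channel has finite capacity exactly when $\Da=\Omega(\sqrt{MK})$. Here $\Omega$ denotes a bound valid for all large $M$. Theorems~\ref{thm:max} and~\ref{thm:avg} state the $o$ and $\Omega$ cases. Their proofs apply along any subsequence of granularities, which gives the ``exactly when.'' Theorem~\ref{thm:rate} determines $R(M)$ for the AVG-$k$ channel up to absolute constants whenever $\Da\ge1$.

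The first threshold is written with $\log K$ in \cite{IMTY12}. The two forms agree within a factor of 2 when $K\ge2$, and ours also covers $K=1$.

The only outside result we use is the Gilbert bound \cite{Gilbert52}, in the following form. For every $N$ there is a subset of $\{0,1\}^N$ with pairwise Hamming distances greater than $2N/5$ and size at least $2^{(1-H(2/5))N}\ge2^{N/40}$, where $H$ is the binary entropy function. (Choose words greedily; each excludes at most $2^{H(2/5)N}$ words.)

\section{Max-Bounded Delay Channel}

The argument in this section is that of \cite{IMTY12}, with slightly different block lengths.

\begin{theorem}\label{thm:max}
The MAX-$k$ channel has infinite capacity if $\Dm=o(M\log(1+K))$, and finite capacity if $\Dm=\Omega(M\log(1+K))$.
\end{theorem}

\begin{proof}
\textbf{Infinite capacity regime.} Use blocks of length $K+\lfloor\Dm\rfloor$, each consisting of $y\in\{0,\dots,K\}$ 1s followed by 0s. No 1 can leave its block, and $y\le k$, so the received values in the block sum to $y$. Since $x/\log(1+x)$ is increasing,
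\[
\frac1{R(M)}\le\frac{K+\Dm}{M\log(1+K)}\le\frac1{\log(1+M)}+o(1)\longrightarrow0 .
\]

\noindent\textbf{Finite capacity regime.} Suppose $\Dm\ge cM\log(1+K)$ with $0<c\le1$. The adversary uses blocks of length $d=\lceil cM\log(1+K)\rceil$ and delivers every bit in the last slot of its block, a delay of at most $d-1\le\Dm$. A block then has at most $1+\min\{k,d\}$ possible outputs. This is at most $(1+K)^2$, because either $k=K$, or $K=M$ and $d\le M^2$. Hence $R(M)\le2M\log(1+K)/d\le2/c$.
\end{proof}

\section{Average-Bounded Delay Channel}\label{sec:avg}

We now come to the main theorem.

\begin{theorem}\label{thm:avg}
The AVG-$k$ channel has infinite capacity if $\Da=o(\sqrt{MK})$, and finite capacity if $\Da=\Omega(\sqrt{MK})$.
\end{theorem}

\begin{proof}
Both regimes use the same parameters. For an integer $d\ge1$, put
\[
q=\min\{k,d\},\qquad m=\lceil d/q\rceil,\qquad \ell=md,
\]
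so that $d\le mq<2d$. We prove that
\begin{align}
\Da\le d/40&\quad\Longrightarrow\quad R(M)\ge M/(80\ell),\label{eq:lower}\\
\Da\ge6d&\quad\Longrightarrow\quad R(M)\le M/\ell,\label{eq:upper}
\end{align}
and choose $d$ at the end.

\medskip
\noindent\textbf{Infinite capacity regime.} Suppose $\Da\le d/40$. Let $T$ be a multiple of $2\ell$, and let $N=n/(2\ell)$. Take a Gilbert code of length $N$, and replace each 0 by the \emph{0-block} $0^{2\ell}$ and each 1 by the \emph{1-block} $1^\ell0^\ell$. The receiver reads a block as 1 if its received values sum to at least $d/2$, and as 0 otherwise.

\emph{A misread 0-block receives at least $d/2$ 1s, each delayed by more than $\ell$.} Indeed, every 1 that it receives was sent in the first half of an earlier block.

\emph{A misread 1-block sends more than $\ell/2$ 1s that are each delayed by at least $d$.} Otherwise at least $\ell/2$ of its 1s are delayed by less than $d$, and these stay in the block because $d\le\ell$. If $p$ of them land in one slot, then $p\le d\le mk$, so that slot shows at least $\min\{k,p\}\ge p/m$. The block therefore sums to at least $\ell/(2m)=d/2$ and is read correctly.

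In either case the 1s in question have total delay at least $\ell d/2$, and different blocks of the same type involve different 1s. The whole budget is $n\Da\le N\ell d/20$. So at most $N/10$ blocks of each type are misread, and the word read is within distance $N/5$ of the outer codeword, which identifies it. The codebook is thus valid, and $R(M)\ge N/(40T)=M/(80\ell)$. This is \eqref{eq:lower}.

\medskip
\noindent\textbf{Finite capacity regime.} Suppose $\Da\ge6d$. Cut time into blocks of length $\ell$, letting the last block run past slot $n$ if necessary. Call the multiples of $d$ \emph{checkpoints}, so that each block contains $m$ checkpoints and ends with one.

Group the 1s of the input, in order, into \emph{batches} of $mq$. A batch is \emph{completed} in the slot where its $mq$-th 1 is sent; a final short batch is never completed. Completions are at least $mq\ge d$ slots apart. Call a block \emph{active} if some batch is completed in it. The adversary follows two rules.
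\begin{enumerate}
\item The last batch completed in an active block is spread over the next active block, $q$ 1s at each checkpoint.
\item Every other completed batch is delivered whole at the first checkpoint at or after its completion.
\end{enumerate}
A 1 to which the rules assign no slot in $\{1,\dots,n\}$ is delivered in slot $n+1$. The 0s are not delayed.

\emph{There are few outputs.} The receiver gets 1s only at checkpoints of active blocks. In every active block but the first, each checkpoint shows exactly $q$. If $k\le d$, this is because Rule~1 already supplies $q=k$ 1s. If $k>d$, it is because $\ell=d$, so no block has two completions and Rule~2 never applies. In the first active block, each of the $m$ checkpoints gets one whole batch or nothing. The output is determined by these $m$ bits and the set of active blocks, so there are at most $2^{\lceil n/\ell\rceil+m}$ outputs.

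\emph{The delays are within budget.} Say that a 1 is \emph{waiting} at time $t$ if it is sent at or before $t$ and delivered after $t$. The total delay is the sum, over $t=1,\dots,n$, of the number of waiting 1s. At time $t$ only three batches can have waiting 1s:
\begin{itemize}
\item the batch that has been started but not yet completed;
\item the most recently completed batch;
\item the last batch of the latest active block preceding the block that contains $t$.
\end{itemize}
Indeed, any other batch started by time $t$ was completed by time $t-d$. If it falls under Rule~2, it has already been delivered. If it falls under Rule~1, the next active block after its own has already ended, so again it has been delivered. The total delay is therefore at most $3mq\cdot n<6dn\le n\Da$.

It follows that $s_{M,T}\le\lceil MT/\ell\rceil+m$. Dividing by $T$ and letting $T\to\infty$ gives \eqref{eq:upper}.

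\medskip
\noindent\textbf{Choosing $d$.} Let $f(x)=x^2/\min\{k,x\}=\max\{x,x^2/k\}$. Then $f(d)\le\ell\le2f(d)$ and $f(\sqrt{MK})=M$. Scaling $x$ by $a\le1$ scales $f(x)$ by a factor between $a^2$ and $a$. Hence, if $d=a\sqrt{MK}$ with $a\le1$, then
\[
a^2M\le\ell\le2aM.
\]
If $\Da=o(\sqrt{MK})$, take $d=\lfloor40\Da\rfloor+1$. Then $a\to0$, and \eqref{eq:lower} gives $R(M)\ge1/(160a)\to\infty$. If $\Da\ge c\sqrt{MK}$ with $0<c\le1$, take $d=\lfloor c\sqrt{MK}/6\rfloor$. For large $M$ we have $c/12\le a\le1$, and \eqref{eq:upper} gives $R(M)\le144/c^2$.
\end{proof}

\section{Extensions}

\subsection{The Rate at Every Granularity}

The bounds \eqref{eq:lower} and \eqref{eq:upper} hold for every $d$, so they also describe the rate away from the threshold.

\begin{theorem}\label{thm:rate}
For every $M$, every $k$, and every $\Da\ge1$, the AVG-$k$ channel satisfies
\[
R(M)=\Theta\!\left(\frac{M\min\{k,\Da\}}{\Da^2}\right),
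\]
with absolute implied constants.
\end{theorem}

\begin{proof}
Write $D=\Da$; the claim is that $R(M)=\Theta(M/f(D))$. For the lower bound, use \eqref{eq:lower} with $d=\lceil40D\rceil\le41D$, for which $\ell\le2\cdot41^2f(D)$. For the upper bound with $D\ge6$, use \eqref{eq:upper} with $d=\lfloor D/6\rfloor\ge D/12$, for which $\ell\ge f(D)/144$. If $D<6$, then $f(D)\le36$ and the trivial bound $R(M)\le M$ suffices.
\end{proof}

\subsection{The Order of the Limits}

It is shown in \cite[Theorem 5.1]{IMTY12} that if $M$ tends to infinity before $T$ does, then the AVG-$1$ channel has infinite capacity for all $\Da=o(M)$. Our adversary shows where the order matters. In the bound $s_{M,T}\le\lceil MT/\ell\rceil+m$, the term $m$ pays for the first active block, which has no earlier batch to fill its checkpoints. This term does not depend on $T$, but for $k=1$ it has order $\sqrt M$ at the threshold. It disappears from the rate because $T$ is sent to infinity first.

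\section{Discussion}

The average delay threshold comes from comparing two lengths. An adversary that can hold about $D$ 1s at a time can saturate about $D/k$ checkpoints, spaced $D$ apart, with a single batch. It can therefore erase all detail within a block of length about $\max\{D,D^2/k\}$. Blocks longer than this by a constant factor carry information reliably, and the capacity is finite exactly when this length is at least a constant fraction of a unit of time.

We have not tried to optimize the constants in Theorem~\ref{thm:rate}, and it would be interesting to close the gap between them. We have also not treated the noisy variant considered in \cite{IMTY12}, or the question raised there about random delays.

\end{document}
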